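# Inapproximability of Stochastic Shortest Paths with Recourse on Planar Graphs of Treewidth Three

Claude

*Autonomous unpublished manuscript*

We consider a vehicle that crosses an undirected graph with independent random arc costs, and that sees the cost of an arc upon visiting one of its end-nodes. Assuming the randomized Exponential Time Hypothesis, we prove that for every $\varepsilon>0$ no polynomial-time policy comes within a factor $2^{(\log n)^{1/2-\varepsilon}}$ of the optimal expected cost. This holds even on planar graphs of treewidth three in which every arc cost takes at most two values. On general graphs, under the same hypothesis, the excluded factor is $n^{c/\log\log n}$ for some $c>0$. Both bounds also apply to estimating the optimal cost.

## 1. INTRODUCTION

A driver who learns the condition of each road on reaching it needs a policy rather than a path. Polychronopoulos and Tsitsiklis [16] studied this problem in order to find the assumptions under which it is tractable. Their model with independent arc costs, the i-SSPPR, is also known as the stochastic Canadian traveller problem [14]. They gave an exponential algorithm and proved #P-hardness. For undirected graphs with $n$ nodes, they also gave a polynomial-time policy whose expected cost is within a factor $2n$ of the optimum.

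There are two natural responses to such a hardness result:

(a) One may restrict the graph. Exact algorithms are known for directed acyclic graphs and for certain graphs made of disjoint paths; see [6, 12]. The hardness proof in [16] is a reduction from network reliability, which is easy on graphs of bounded treewidth [1]. It therefore says nothing about those graphs.

(b) One may settle for an approximation. Fried, Shimony, Benbassat, and Wenner [6] proved that the exact problem is PSPACE-complete, and noted that no notable hardness of approximation was known. They asked whether the problem is tractable, or easy to approximate, on topologies for which reliability is tractable, such as series-parallel graphs.

We show that these responses fail even in combination, as soon as the treewidth exceeds that of series-parallel graphs. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm achieves a factor $2^{(\log n)^{1/2-\varepsilon}}$ on planar graphs of treewidth three (Theorem 3). In particular, every constant or polylogarithmic factor is excluded. Under the same hypothesis, a factor $n^{c/\log\log n}$ is excluded on general graphs (Theorem 2).

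The proof has two parts. The first is a product construction that turns a relative gap $\gamma$ in a network of size $b$ into a factor of about $2^{\gamma L}$ in a network of size $(b/\gamma)^{O(L)}$. It preserves planarity and treewidth three. If a formula with $\nu$ clauses is to be decided in subexponential time, $L$ must be smaller than $\nu$, so the construction helps only when $\gamma$ is much larger than $1/\nu$. For planar problems with approximation schemes of complexity $2^{O(1/\gamma)}n^{O(1)}$, such as those studied in [11], a gap of this size is not available. The second part shows that it is available here. We encode a formula in a planar network of treewidth three with a gap of almost $1/\sqrt{\nu}$.

Several ingredients have precedents. Amplification by substituting a graph into its own arcs was used for longest paths by Karger, Motwani, and Ramkumar [10], and a recursive construction underlies the hardness of group Steiner trees [8]. Our auxiliary search model is a stochastic, directed relative of expanding search, whose approximability is studied in [7]. The index that we use, and the rule of ordering trials by cost per unit of success probability, come from optimal search [4, 17]. Combining nearly linear PCPs with the Exponential Time Hypothesis follows [5, 11]. Representing a Euclidean norm by an average of random signed sums is classical.

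Section 2 defines the models, and Section 3 develops the product. Section 4 applies it to general graphs. Section 5 contains the main result. Section 6 gives a short proof of a conjecture from [16] on the value of information, and Section 7 discusses the scope of the results.

## 2. THE MODEL AND NOTATION

An instance of the undirected i-SSPPR is a graph with $n$ nodes, an origin $s$, a destination $t$, and independent nonnegative arc costs with given finite distributions. Costs are drawn once and are paid at every traversal. The vehicle knows the costs of all arcs incident to the nodes it has visited. We write $C_{OPT}$ for the least expected cost of a policy that reaches $t$. Logarithms are to base 2.

A class of instances is *approximable within* $\alpha(n)$ if there is a randomized polynomial-time algorithm of either of the following kinds:

(a) an algorithm that, with probability at least $2/3$, outputs a number between $C_{OPT}/\alpha(n)$ and $\alpha(n)C_{OPT}$;

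(b) a policy with expected cost at most $\alpha(n)C_{OPT}$, where the time bound applies to all the computation done during the trip.

Call an instance *basic* if $C_{OPT}\ge1$ and every arc cost takes at most two values, which are integers between $0$ and $n$. On basic instances, the cost of a polynomial-time policy is polynomially bounded, so its mean can be estimated by simulation. An algorithm of kind (b) therefore yields one of kind (a) with factor $2\alpha(n)$.

Theorems 2 and 3 use the following hypothesis. The formulation in terms of clauses is equivalent to the usual one by the sparsification lemma [2, 9].

**Assumption (randomized ETH).** *There is $\delta>0$ such that no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $\nu$ clauses in time $O(2^{\delta\nu})$.*

Most of our work is done in an auxiliary model. A *search network* $H$ is a directed multigraph with an origin $s$ that no arc enters and a destination $t$ that no arc leaves. Each arc has a nonnegative length and is *present* with a given probability, independently of the others. An arc with probability one is *sure*.

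Initially only $s$ is reached, and the searcher always knows which of the arcs leaving reached nodes are present. In one step, it chooses a present arc from any reached node to an unreached node, pays its length, and reaches its head. There is no charge for moving among reached nodes. We call a rule for choosing steps a *strategy*, and reserve the word *policy* for the vehicle.

The network is *proper* if it has an $s$–$t$ path of sure arcs and every $s$–$t$ path has positive length. For a proper network we define:

- $X(H)$, the least expected cost of a strategy that always reaches $t$;
- the *index* $I(H)$, the largest number such that
$$E[\text{cost}]\ge I(H)\Pr(t\text{ is reached})$$
for every strategy, including strategies that randomize or quit.

If the lengths are integers, the *size* $|H|$ is the number of arcs plus the sum of their lengths. In that case $1\le I(H)\le X(H)\le |H|$.

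In computing $X(H)$, we may restrict attention to deterministic strategies that take every available arc of length zero at once, because extra reached nodes can be ignored.

The *closure* of a two-terminal network is its underlying undirected graph with an arc $st$ added. We call the network *thin* if its closure is planar and has treewidth at most three. Two-terminal series-parallel networks are thin. Replacing an arc of a thin network by a thin network gives a thin network. Indeed, this operation glues the two closures along an arc and deletes that arc, which preserves both properties.

## 3. AMPLIFICATION OF SMALL GAPS

### 3.1. Two Operations on Search Networks

The index can be much smaller than $X(H)$, because an unlucky search can be abandoned. Long series compositions remove this difference.

**Lemma 1.** *Let $H$ be proper, with integer lengths and size $b$. Let $J$ consist of $r>b$ independent copies of $H$ in series. Then $X(J)\le rX(H)$ and $I(J)\ge(r-b)X(H)$.*

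**Proof.** The first bound follows by crossing the copies in turn. For the second, fix a strategy. Let $P_i$ be the probability that it reaches the end of copy $i$, with $P_0=1$, and let $c_i$ be its expected cost in that copy. A crossing costs at least one, so $c_i\ge P_i$.

Once the origin of copy $i$ is reached, the steps taken in that copy form a strategy for $H$ that may quit. When it quits, we can complete it along the sure path at cost at most $b$. Hence
$$c_i\ge X(H)P_{i-1}-b(P_{i-1}-P_i).$$
Use the first inequality for $i\le b$ and the second for $i>b$. Since the $P_i$ are nonincreasing,
$$\sum_i c_i\ge bP_b+(r-b)X(H)P_r-b(P_b-P_r)\ge(r-b)X(H)P_r.\qquad\blacksquare$$

Let $J$ and $K$ be proper networks with integer lengths. To form $J[K]$, consider each arc $(u,v)$ of $J$ with length $\ell\ge1$ and probability $p$. Replace it by an arc of length zero and probability $p$ from $u$ to a new node, followed by $\ell$ independent copies of $K$ in series, ending at $v$. The result is proper and has size at most $|J||K|$.

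**Lemma 2.** *We have $X(J[K])\le X(J)X(K)$ and $I(J[K])\ge I(J)I(K)$.*

**Proof.** For the first bound, follow an optimal strategy for $J$, and cross each required copy of $K$ optimally.

For the second, fix a strategy for $J[K]$. Say that a copy of $K$ is *crossed* if its destination is reached by one of its own arcs, and let $N$ be the number of crossed copies. Fix all the randomness outside one copy. The steps taken in that copy then form a strategy for $K$ that may quit. The expected cost in the copy is thus at least $I(K)$ times the probability that it is crossed. Summing over the copies gives $E[\text{cost}]\ge I(K)E[N]$.

Now fix instead the randomness inside all the copies. Whenever a node of $J$ is reached, take the corresponding arc of $J$. This defines a strategy for $J$, since an arc of $J$ is observed only when its tail has been reached. Its cost is at most $N$. Therefore $E[N]\ge I(J)\Pr(t\text{ is reached})$. ■

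### 3.2. From the Searcher to the Vehicle

The vehicle differs from the searcher in two ways: it pays to retrace its route, and it can use arcs in both directions. We make the first difference negligible and the second useless.

**Lemma 3.** *Let $D$ be a proper search network with lengths in $\{0,1\}$ and size $m$, and let $W=3m^2$. One can construct in polynomial time a basic instance $G$ with $O(m^7)$ nodes such that*
$$\tfrac13 W I(D)\le C_{OPT}\le4WX(D).$$
*If $D$ is thin, so is $G$.*

**Proof.** Let $\Lambda=mW$. A *$p$-switch* is an undirected arc that is *open*, with cost $0$, with probability $p$, and has cost $\Lambda$ otherwise. Replace each arc $e=(u,v)$ of $D$, of probability $p$, by three pieces in series:

(a) A $p$-switch from $u$ to a new node $a_e$.

(b) If $e$ has length one, a *toll* from $a_e$ to a new node $b_e$. It consists of $W^2$ parallel lanes, each made of an arc of cost one followed by a $(1/W)$-switch. If $e$ has length zero, we set $b_e=a_e$.

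(c) A *valve* from $b_e$ to $v$. It consists of $\Lambda^2$ parallel lanes, each made of a $(1/\Lambda)$-switch followed by an arc of cost one.

Finally, add an arc $st$ of cost $\Lambda$. The replacements are series-parallel, so thinness is preserved. The number of nodes is $O(m^7)$ and at least $\Lambda$.

For the upper bound, the vehicle imitates an optimal strategy for $D$. At a toll, it inspects lanes until it finds an open switch, at expected cost at most $2W$. At a valve, it sees all the switches and crosses at cost one. A replaced arc that has been crossed can be recrossed at cost at most two. There are at most $m$ steps, so the valves and the walks between steps cost at most $m(2m+1)\le W$ in total.

If a toll or valve has no open switch, the vehicle returns to $s$ and takes the arc $st$. This has probability at most $2me^{-W}$ and costs at most $2\Lambda$, which contributes at most $W$ to the expectation. Thus $C_{OPT}\le2WX(D)+2W\le4WX(D)$.

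For the lower bound, fix a policy. A *backward attempt* is a first visit to the middle node of a valve lane at a time when the corresponding node $b_e$ is unvisited. It *succeeds* if the switch of that lane is open. Stop the policy as soon as it has traversed an arc of cost $\Lambda$, made a successful backward attempt, or reached $t$ without doing either. Let $P_1,P_2,P_3$ be the probabilities of these three outcomes, and let $C$ be the expected cost up to the stopping time.

Clearly $C\ge\Lambda P_1$. Each backward attempt costs one and has conditional success probability $1/\Lambda$, so $C\ge\Lambda P_2$.

Until the stopping time, $b_e$ can be first visited only by going forward from $u$. A node of $D$ can be first visited only by going forward through the replacement of a present arc, apart from a final traversal of cost $\Lambda$. Hence, once the lane switches are fixed, the policy induces a strategy for $D$, which quits in the first two outcomes. Its cost is at most the number $N$ of tolls crossed, so $E[N]\ge I(D)P_3$. Each inspection of a new lane in an uncrossed toll costs one and finds an open switch with conditional probability $1/W$. Therefore $C\ge WE[N]\ge WI(D)P_3$.

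Since $\Lambda\ge WI(D)$, adding the three bounds gives $3C\ge WI(D)$. In particular $C_{OPT}\ge1$, and $G$ is basic. ■

These lemmas combine as follows.

**Theorem 1.** *Let $H$ be proper, with integer lengths and size $b$. Let $0<\gamma\le1/3$ and let $L$ be a positive integer. In time polynomial in $(b/\gamma)^L$ and the input length, one can construct a number $Z$ and a basic instance $G$ with $n\le(b/\gamma)^{O(L)}$ nodes such that*
$$\tfrac13Z\big((1-\gamma)X(H)\big)^L\le C_{OPT}\le4Z\,X(H)^L.$$
*If $H$ is thin, then $G$ is planar and has treewidth at most three.*

**Proof.** Let $J$ be the network of Lemma 1 with $r=\lceil b/\gamma\rceil$. Let $D_0$ be a single sure arc of length one, and let $D_{i+1}=J[D_i]$. Then $D_L$ has lengths in $\{0,1\}$ and size at most $2(rb)^L$, and it is thin if $H$ is. By Lemmas 1 and 2,
$$I(D_L)\ge\big((1-\gamma)rX(H)\big)^L,\qquad X(D_L)\le\big(rX(H)\big)^L.$$
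Apply Lemma 3 to $D_L$, and set $Z=Wr^L$. ■

**Corollary.** *Suppose that the instances $G$ in Theorem 1 belong to a class approximable within $\alpha$, and that*
$$2^{\gamma L}>48\,\alpha(n)^2.\tag{1}$$
*Then, given $\theta>0$, the case $X(H)\le\theta$ can be distinguished from the case $X(H)\ge(1+3\gamma)\theta$, with bounded error, in time polynomial in $(b/\gamma)^L$ and the input length.*

**Proof.** We have $(1-\gamma)(1+3\gamma)\ge1+\gamma\ge2^\gamma$. The bounds on $C_{OPT}$ in the two cases therefore differ by a factor of at least $2^{\gamma L}/12>(2\alpha(n))^2$. ■

## 4. GENERAL GRAPHS

We use the following theorem of Petrank [15]. There is a constant $\eta>0$ such that, given a family of three-element subsets of a set of $3k$ elements, it is NP-hard to distinguish between these cases:

YES: The family contains $k$ disjoint triples.

NO: Every subfamily of disjoint triples has at most $(1-\eta)k$ members.

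**Theorem 2.** *Under the randomized ETH, there is $c>0$ such that the basic instances of the undirected i-SSPPR are not approximable within $n^{c/\log\log n}$.*

**Proof.** We may assume that $k$ is large. Form a search network $H$ with a sure arc of length one from $s$ to each triple, and sure arcs of length zero from each triple to its elements. Each element has an arc to $t$ of length zero and probability $1/k$. There is also a sure arc from $s$ to $t$ of length $k$.

A strategy enters some number $a$ of triples in a fixed order, stopping if it finds a way to $t$, and then takes the direct arc. Put $y=(1-1/k)^3$ and
$$F(a)=\sum_{i=0}^{a-1}y^i+ky^a.$$
For $a<k$, we have $F(a)-F(a+1)=y^a(k(1-y)-1)\ge y^k$. In a YES instance, $X(H)\le F(k)\le k$.

In a NO instance, suppose that the $a$ triples cover $e$ elements, and let $a'=\lceil e/3\rceil\le\min(a,k)$. The expected cost is at least
$$F(a')+(a-a')y^k\ge F(k)+(k+a-2a')y^k.$$
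The triples that cover three new elements are disjoint, so $3a'-2\le e\le2a+(1-\eta)k$. It follows that
$$\eta k-2\le2(a-a')+(k-a')\le2(k+a-2a').$$
Since $y^k$ is bounded away from zero, $X(H)\ge(1+3\gamma)F(k)$ for a constant $\gamma>0$.

Starting from a formula with $\nu$ clauses, we thus obtain a network of size $\nu^{O(1)}$ with a constant gap. Take $L=\lceil\sqrt\nu\rceil$. Then $\log n=O(L\log\nu)$, and so $\log n/\log\log n=O(L)$. If $c$ is small enough, (1) holds for large $\nu$. The corollary would then decide satisfiability in time $2^{O(\sqrt\nu\log\nu)}$. ■

## 5. PLANAR GRAPHS OF TREEWIDTH THREE

We start from the following consequence of Dinur's PCP of nearly linear length [3] and the linear-size reductions to bounded-degree maximum cut [13]; see also [5]. There are constants $\Delta$ and $\eta>0$ and a polynomial-time reduction that maps a formula with $\nu$ clauses to an instance of the following kind.

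INSTANCE: A graph $\Gamma$ with $k=\nu^{1+o(1)}$ vertices and maximum degree at most $\Delta$, and a number $\kappa=\Theta(k)$.

YES (the formula is satisfiable): Some cut has at least $\kappa$ edges.

NO (the formula is unsatisfiable): Every cut has at most $(1-\eta)\kappa$ edges.

We identify cuts with vectors $x\in\{-1,1\}^k$, and write $\operatorname{cut}(x)$ for the number of edges in the cut.

The idea of the reduction is as follows. The searcher first chooses a route, which encodes $x$. It then sees a random signal $q$, which determines how costly the later stages of the search will be. Each of the $k$ parts of its route offers a menu of further trials, and the best entry of every menu is the one labeled by $q$. In this way the signal affects all the menus without any arcs leading to them. The selected entries carry small bonuses that add up to a random signed sum $S_q(x)$, and the searcher may choose its sign. The gain is proportional to $|S_q(x)|/k$, whose mean is proportional to $\sqrt{\operatorname{cut}(x)}/k$.

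### 5.1. The Network

Fix an integer $d\ge2$. Constants may depend on $d$ and on the constants of the cut problem, and $k$ is assumed to be large. Let $h$ be the least power of two with $h^{d-1}\ge k^3$, and put
$$U=\{h+1,\ldots,2h\},\qquad z=1-\frac1{kh^4},\qquad M=1+\frac{2d+2}{h^2}.$$

Orient the edges of $\Gamma$ arbitrarily. For each $q\in U^{d-1}$ and each edge $e$, choose an independent uniform sign $\sigma_{qe}$. These signs are chosen by the reduction and are fixed data of the network. Define the integers $A_{qu}\in[-\Delta,\Delta]$ by
$$S_q(x)=\sum_{e=(u,u')}\sigma_{qe}(x_u-x_{u'})=\sum_{u=1}^kA_{qu}x_u.$$

We use two devices. An *exit* is an arc of length zero to $t$.

- A *box* of level $i\in\{1,\ldots,2d+1\}$ and survival $1-p$ is a sure arc of length $(1+i/h^2)p$ to a new node, which has an exit of probability $p$.
- A *fork* of probability $p$ consists of two sure arcs of length $p$ from one node to two new nodes, its *children*. Both children have sure arcs of length zero to a common new node, which has an exit of probability $p$.

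Entering a box, or the first child of a fork, is a *trial*. We regard the latter as a trial of level $0$ and survival $1-p$. Entering the second child of a fork costs $p$ again but tests no new exit.

The network $H$ has four parts.

**(a) The route.** There are nodes $s=v_0,v_1,\ldots,v_k=v$. For $u=1,\ldots,k$ and $\xi=\pm1$, there is a *literal* node $(u,\xi)$, with sure arcs of length $1/(4k)$ from $v_{u-1}$ and to $v_u$. The node $v$ has an exit of probability $1/2$. It also has a sure arc to $t$ of length $M$, called the *fallback*.

**(b) The menus.** Each literal $(u,\xi)$ is the root of a complete binary tree of forks of probability $1/(kh)$, with depth $d\log h$. The leaves are labeled by the vectors $a\in U^d$. If the first $d-1$ coordinates of $a$ form the vector $q$, the *bonus* of the leaf is
$$B=\begin{cases}\Delta+\xi A_{qu},&a_d=h+1,\\ \Delta-\xi A_{qu},&a_d=h+2,\\ \Delta,&\text{otherwise.}\end{cases}$$
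Set $y_0=0$ and $y_1=B$. For $j=1,\ldots,d$, set
$$y_{2j}=B+h(20h^2j-a_j^2),\qquad y_{2j+1}=B+h(20h^2j+8ha_j).\tag{2}$$
Because $a_j\le2h$, this sequence is nondecreasing, and its terms are $O(h^3)$. The leaf has one box of each level $i\ge1$, with survival $z^{y_i-y_{i-1}}$. Thus its boxes of level at most $i$ have combined survival $z^{y_i}$.

**(c) The signal.** For $c\in U$, let
$$\tau(c)=\frac{c}{4h}\,z^{-kh(c^2+8hc)}.$$
This function is increasing and takes values in $(1/4,1)$, since $z^{O(kh^3)}=1-o(1)$.

For each $j=1,\ldots,d-1$, attach to $v$ a directed path of arcs of length zero, with nodes labeled $2h,2h-1,\ldots,h+1$. The first arc is sure. The arc from $c$ to $c-1$ has probability $(c-h-1)/(c-h)$. The label $q_j$ of the last accessible node is then uniform on $U$.

Each node of this path has a box of level $2j+1$. Its survival is $\tau(2h)$ at the first node, and $\tau(c)/\tau(c+1)$ at node $c<2h$. The accessible boxes therefore have combined survival $\tau(q_j)$. The searcher learns the *signal* $q=(q_1,\ldots,q_{d-1})$ at no cost upon reaching $v$.

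**(d) The sign.** At $v$ there is a fork of probability $1/2$, whose children are labeled $h+1$ and $h+2$. Child $c$ has a box of level $2d+1$ with survival $\tau(c)$. It also has a box of level $2d$ with survival
$$\omega(c)=\frac{z^{khc^2}}{1+c/(4h)}.$$

The network is proper, and its description has length polynomial in $k$. After $t$ is deleted, every block of the underlying graph is a single arc or a cycle of length four. That graph is outerplanar, so it has treewidth at most two. Adding back $t$, with any neighbors, gives a planar graph of treewidth at most three. Hence $H$ is thin.

### 5.2. Optimal Strategies

**Lemma 4.** *Some optimal strategy first goes directly to $v$, through the literals $(u,x_u)$ for some $x$. Then, for as long as it finds no present exit, it proceeds as follows. It enters one child of the fork at $v$, and follows one root-to-leaf path in the menu of each chosen literal. It tries all accessible boxes in order of level, and finally takes the fallback.*

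**Proof.** Before $v$ is reached, only exits can be observed. A deterministic strategy is therefore a fixed sequence of moves until it reaches $v$ or finds a present exit. This sequence contains a route to $v$ of length $1/2$.

Let $\zeta$ be the probability that its other moves find no present exit. Let $C$ be their expected cost if they are performed on their own. Each trial costs at least its success probability, so $C\ge1-\zeta$. Let $V$ be the expected further cost after the exit at $v$ is found absent. The strategy costs at least $C+\zeta(1+V)/2$. If we postpone the other moves until just after $v$, the cost becomes $(1+C+\zeta V)/2$, which is no larger. This proves the first assertion.

Once $q$ is known, the remainder is again a fixed sequence, ending with the fallback. Its cost is the sum of the lengths of its moves, each multiplied by its *weight*, the probability that all earlier trials fail. Optimality implies that the expected further cost at any point is at most $M$.

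Call a move *idle* if it enters a second literal for some $u$, or the second child of a fork. Suppose that an idle move occurs. Choose one with no other idle move in the structure hanging below it, and let $w$ be its weight and $\ell$ its length. Let $P$ be the sum of the success probabilities of the trials performed below it.

For the fork at $v$, we have $\ell=1/2$ and $P\le2$. In every other case, $\ell\ge1/(kh)$, and the trials lie on one root-to-leaf path or at its leaf. Then
$$P\le\frac{d\log h}{kh}+\frac{O(h^3)}{kh^4}\le\frac1k.$$
In both cases, $(M-1)P<\ell$.

Delete the idle move, and then delete these trials from first to last. The first deletion saves $w\ell$. A trial with success probability $p$ has length at least $p$ and weight at most $w$, and the further cost after it is at most $M$. Deleting it therefore increases the cost by at most $wp(M-1)$. The resulting sequence is feasible and strictly cheaper, a contradiction.

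Thus there are no idle moves. Every accessible trial is performed: its length is less than $M$ times its success probability, so inserting it before the fallback would lower the cost. (Boxes of survival one are free and immaterial.) Finally, interchanging adjacent trials shows that it is best to order them by the ratio of length to success probability, that is, by level. This order is feasible because forks have level zero. ■

Fix $x$, the signal $q$, and the label $q_d$ of the child chosen at $v$. Write $\hat q=(q_1,\ldots,q_d)$. Let $a^u$ be the leaf chosen in the menu of $(u,x_u)$, and write $y_i(u,a)$ for the numbers $y_i$ at leaf $a$ of that menu.

Let $Z_i$ be the combined survival of the trials of level at most $i$, with $Z_{-1}=1$. Given that the exit at $v$ is absent, the expected further cost is
$$\sum_{i=0}^{2d+1}\Big(1+\frac{i}{h^2}\Big)(Z_{i-1}-Z_i)+MZ_{2d+1}=1+\frac1{h^2}\sum_{i=0}^{2d+1}Z_i.\tag{3}$$
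Here $Z_0=\frac12\big(1-\frac1{kh}\big)^{kd\log h}=\frac12-o(1)$ does not depend on any of the choices. For $i\ge1$,
$$Z_i=Z_0\,T_i\,z^{\sum_u y_i(u,a^u)},$$
where $T_i$ is the combined survival of the accessible boxes of level at most $i$ in parts (c) and (d).

**Lemma 5.** *The cost (3) is minimized by choosing $a^u=\hat q$ for every $u$. When $q_d$ is also chosen optimally,*
$$\sum_{i=1}^{2d+1}Z_i=R_q\,z^{|S_q(x)|},$$
*where $R_q=\Theta(1)$ is computable in polynomial time and depends neither on $x$ nor on the signs $\sigma$.*

**Proof.** Let $Z_i^*$ be the value of $Z_i$ when every $a^u$ equals $\hat q$. These values lie between a positive constant and one. By (2) and the definition of $\tau$,
$$Z^*_{2j+1}=\frac{q_j}{4h}\,Z^*_{2j},\qquad j=1,\ldots,d.\tag{4}$$

For any other choice of leaves, the convexity of $y\mapsto z^y$ gives
$$\sum_{i\ge1}(Z_i-Z_i^*)\ \ge\ \ln(1/z)\sum_u\sum_{i\ge1}Z_i^*\big(y_i(u,\hat q)-y_i(u,a^u)\big).$$
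Consider the inner sum for one $u$, and write $a=a^u$. The sum vanishes if $a=\hat q$. Otherwise, the bonuses contribute at least $-2\Delta(2d+1)$. By (2) and (4), the remaining terms contribute
$$h\sum_{j=1}^dZ_{2j}^*\big(a_j^2-q_j^2+2q_j(q_j-a_j)\big)=h\sum_{j=1}^dZ_{2j}^*(a_j-q_j)^2=\Omega(h).$$
The inner sum is therefore nonnegative for large $k$, which proves the first assertion.

The bonuses of the leaves $\hat q$ add up to $\Delta k+S_q(x)$ if $q_d=h+1$, and to $\Delta k-S_q(x)$ if $q_d=h+2$. Thus all the $Z_i^*$ with $i\ge1$ have a common factor $z^{\pm S_q(x)}$.

Apart from this factor, only $Z_{2d}^*$ and $Z_{2d+1}^*$ depend on $q_d$. By (4), their sum depends on it only through the product
$$\omega(q_d)\,z^{-khq_d^2}\Big(1+\frac{q_d}{4h}\Big),$$
which equals one. Hence $\sum_{i\ge1}Z_i^*=R_qz^{\pm S_q(x)}$, with the same $R_q$ for both choices. Since $z<1$, the better choice makes the exponent nonnegative. ■

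Write $E_q$ for the average over $q\in U^{d-1}$, and set
$$\bar R=E_q[R_q],\qquad X_0=1+\frac{Z_0+\bar R}{2h^2}.$$
The route costs $1/2$, the exit at $v$ is absent with probability $1/2$, and $x$ is chosen before $q$ is seen. Lemmas 4 and 5 therefore give the exact formula
$$X(H)=X_0-\frac1{2h^2}\max_x E_q\Big[R_q\big(1-z^{|S_q(x)|}\big)\Big].\tag{5}$$

**Lemma 6.** *Let $c^*$ be the size of a maximum cut of $\Gamma$. With probability $1-o(1)$ over the signs $\sigma$,*
$$X(H)=X_0-\frac{\bar R}{2kh^6}\Big(\sqrt{8c^*/\pi}+o(\sqrt k)\Big).$$

**Proof.** For fixed $x$, the number $S_q(x)$ is twice a sum of $\operatorname{cut}(x)$ independent signs. Its expected absolute value is thus $\sqrt{8\operatorname{cut}(x)/\pi}+O(1)$.

The variables $R_q|S_q(x)|$ are independent for different $q$, are bounded by $O(k)$, and number at least $k^3$. By Hoeffding's inequality, their average differs from its mean by more than $k^{1/4}$ with probability at most $\exp(-\Omega(k^{3/2}))$. A union bound covers all $2^k$ vectors $x$.

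Finally, $|S_q(x)|\le\Delta k$, so $1-z^{|S_q(x)|}=(1-o(1))|S_q(x)|/(kh^4)$ uniformly in $q$ and $x$. Substitute these estimates into (5). ■

### 5.3. The Lower Bound

**Theorem 3.** *Under the randomized ETH, for every $0<\varepsilon<1/2$, the undirected i-SSPPR is not approximable within $2^{(\log n)^{1/2-\varepsilon}}$. This holds even for basic instances on planar graphs of treewidth at most three.*

**Proof.** Given a formula with $\nu$ clauses, construct $\Gamma$, $\kappa$, and $H$. We have $1\le X(H)\le2$. By Lemma 6, with probability $1-o(1)$, the value $X(H)$ lies below one threshold in the YES case and above another in the NO case. These thresholds are computable from $X_0$, $\bar R$, $\kappa$, and $\eta$, and they are $\Omega(k^{-1/2}h^{-6})$ apart.

Set $\gamma=1/\lceil k^{1/2}h^7\rceil$, so that the separation is much larger than $\gamma$. If $H$ has $m$ arcs, round every length up to a multiple of $\gamma/m$. This changes $X(H)$ by at most $\gamma$. After scaling, we have a thin, proper network with integer lengths and size $k^{O(1)}$. For large $k$, the two cases are separated by a factor of at least $1+3\gamma$.

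Since $h\le2k^{3/(d-1)}$, we can choose $d$ so that $\gamma\ge\nu^{-1/2-\varepsilon/3}$ for large $\nu$. Apply Theorem 1 with $L=\lceil\nu^{1-\varepsilon/3}\rceil$. Then
$$\log n=O(L\log\nu)=o(\nu),\qquad \gamma L\ge\nu^{1/2-2\varepsilon/3}.$$
For $\alpha(n)=2^{(\log n)^{1/2-\varepsilon}}$, we have $\log\alpha(n)\le\nu^{1/2-\varepsilon}$, so (1) holds for large $\nu$. By the corollary, an approximation within $\alpha$ would decide satisfiability with bounded error in time $2^{O(L\log\nu)}=2^{o(\nu)}$. ■

**Remarks:**

1. Theorems 2 and 3 also hold in the version of the Canadian traveller problem in which each arc has a known length and is independently open or blocked. The policy in Lemma 3 never uses a switch that is not open, and forbidding such switches cannot lower the optimal cost.
2. If the treewidth restriction is dropped, Theorem 3 holds for planar graphs of maximum degree three. Replace each node by a path of arcs of cost zero, with the incident arcs attached in their cyclic order. This preserves the optimal cost and increases the number of nodes by a constant factor.

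## 6. THE VALUE OF INFORMATION

Let $C_{FI}$ be the expected length of a shortest path when all costs are known in advance. It is shown in [16] that $C_{OPT}\le2nC_{FI}$ on undirected graphs, and it is conjectured there that the ratio can be $\Omega(n)$ with independent costs. A small example confirms this, with no complexity assumption.

**Theorem 4.** *For every $n\ge3$, there is an undirected series-parallel instance of the i-SSPPR with $n$ nodes for which $C_{OPT}/C_{FI}\ge n/6$.*

**Proof.** For $i=3,\ldots,n$, join $s$ to a node $i$ by an arc of cost $n/i$. Join $i$ to $t$ by an arc whose cost is $0$ with probability $3/i$, and $n$ otherwise.

The arc from node $3$ to $t$ is always free. The probability that $i$ is the largest node with a free arc to $t$ is
$$\frac3i\prod_{j=i+1}^n\Big(1-\frac3j\Big)=\frac3i\cdot\frac{i(i-1)(i-2)}{n(n-1)(n-2)}\le\frac{3i^2}{n^3}.$$
Hence $C_{FI}\le\sum_i3i/n^2\le2$.

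On the other hand, a first visit to any node $i$ costs $n/3$ times its probability of revealing a free arc. If a policy finds a free arc with probability $P$, its expected cost is therefore at least $Pn/3+(1-P)n\ge n/3$. ■

## 7. EXTENSIONS AND CONCLUSIONS

Under the randomized ETH, independent costs, reversible moves, planarity, and treewidth three are together not enough to permit a polylogarithmic approximation in polynomial time. Reliability is computable in polynomial time on these graphs, so the obstacle is different from the counting difficulty identified in [16]. It lies in the choices that the vehicle must make before the information arrives. This gives a negative answer to the question in [6] in its general form. We make no claim about series-parallel graphs, whose treewidth is two.

Theorem 1 can be applied to other families of networks. If a family is preserved by series-parallel replacements and by substitution into arcs, then a sufficiently strong lower bound on the time needed to approximate $X(H)$ within $1+\gamma$ rules out large approximation factors for the vehicle.

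Several questions are not settled here. Theorem 3 concerns polynomial time, and does not exclude good approximations in quasi-polynomial time. We do not know whether its exponent $1/2$ can be increased. For general graphs, we have not closed the gap between the factor $n^{c/\log\log n}$ of Theorem 2 and the factor $2n$ of [16].
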